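\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\normtwo#1{\Vert#1\Vert_2}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\WW}{\mathcal W}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Exactly symplectic floating-point factors of almost every positive definite symplectic matrix}
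\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a symmetric positive definite symplectic matrix $A\in\R^{2n\times 2n}$ has an accurate floating-point factor that is \emph{exactly} symplectic. For almost every $A$, block triangular factors of this kind have an error bounded away from zero. We prove that full factors behave differently: for almost every $A$ and every sufficiently small binary unit roundoff $u$, some exactly symplectic floating-point matrix $M$ satisfies $\normtwo{A-MM^T}\le u^{n/(n+1)}\normtwo{A}$. The exponent can be any number less than $1$ if $n\le2$, and for every $n$ under the Ramanujan conjecture. In contrast, for almost every $A$, rounding $A$ itself with exact preservation of its structure costs asymptotically at least half of the digits.

The upper bounds come from covering theorems for Hecke orbits in the Siegel space. Our general theorem holds for \emph{every} base point. It gives the pigeonhole exponent up to the factor $n/(n+1)$ unconditionally, and exactly under the Ramanujan conjecture. These are existence results and do not provide an efficient algorithm.
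\end{abstract}

\end{frontmatter}

\section{Introduction}

A matrix $M\in\R^{2n\times2n}$ is symplectic if $M^TJM=J$, where $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Let $\PP$ be the set of symmetric positive definite symplectic matrices. Every $A\in\PP$ has a factorization $A=LL^T$ with a symplectic factor
\begin{equation}\label{L}
L=\begin{pmatrix}L_{11}&0\\L_{21}&L_{22}\end{pmatrix},\qquad L_{22}=L_{11}^{-T},
\end{equation}
see \cite{Dopico}. Bujok, Rozlo\v{z}n\'{\i}k, Smoktunowicz and Smoktunowicz \cite{Source} analyzed two algorithms from \cite{Maks} that compute it. Algorithm $W_1$ enforces the formula for $L_{22}$ and is unstable in general. Algorithm $W_2$ is stable, but in their tests its factor is further from being symplectic. They also observe that merely storing a symplectic matrix destroys its structure, and they use integer matrices to get an exactly symplectic test case.

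This raises a question that does not depend on any algorithm. \emph{Can a floating-point factor be exactly symplectic and still have a factorization error near the unit roundoff?}

\begin{definition}
The floating-point numbers of precision $t$ form the set $\F_t=\{a2^e: a,e\in\Z,\ |a|\le 2^t\}$, and $u=2^{-t}$. For $q=2^k$, we denote by $\MM(q)$ the set of symplectic matrices $M$ such that $qM$ has integer entries.
\end{definition}

\begin{example}
Let $A=\diag(3,1/3)$. If $L$ in (\ref{L}) has floating-point entries, then $L_{11}$ and $1/L_{11}$ are both dyadic, so $L_{11}^2$ is a power of $4$. The relative factorization error is therefore at least $1/3$ in every precision. On the other hand,
\[
M=\frac18\begin{pmatrix}13&6\\-2&4\end{pmatrix},\qquad
MM^T=\frac1{64}\begin{pmatrix}205&-2\\-2&20\end{pmatrix}.
\]
This $M$ is symplectic, has entries in $\F_4$, and gives a relative error below $0.07$, while $u=0.0625$.
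\end{example}

So the triangular form has to be given up. The set $\PP$ is the Siegel space, a Riemannian symmetric space of dimension
\[
D=n(n+1).
\]
Its distance $\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$ is invariant under the action $M\cdot B=MBM^T$ of the symplectic group. ``Almost every'' refers to the Riemannian volume. We study the quantity
\[
E_q(A,B)=\min_{M\in\MM(q)}\delta(A,MBM^T),\qquad A,B\in\PP .
\]
The factorization problem is the case of the base point $B=I$.

\begin{definition}\label{adm}
A number $\theta\in[0,1/2]$ is \emph{admissible} if, for every $N\le 2n+1$ and every unitary cuspidal automorphic representation of $\GL_N$ over $\Q$ that is unramified at $2$, the Satake parameters at $2$ have moduli in $[2^{-\theta},2^\theta]$.
\end{definition}

Luo, Rudnick and Sarnak \cite{LRS} proved that $\theta=\frac12-\frac1{(2n+1)^2+1}$ is admissible. The Ramanujan conjecture implies that $\theta=0$ is admissible. Our main result is the following.

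\begin{theorem}\label{main}
Let $\theta$ be admissible and let $\alpha=1-2\theta/(n+1)$. For every $B\in\PP$, almost every $A\in\PP$ and every $\eta>0$, we have
\begin{equation}\label{mainbound}
q^{-1-\eta}\le E_q(A,B)\le q^{-\alpha+\eta}
\end{equation}
for all sufficiently large $q=2^k$. In particular, (\ref{mainbound}) holds unconditionally with some $\alpha>n/(n+1)$, and with $\alpha=1$ under the Ramanujan conjecture.
\end{theorem}

For the factorization of matrices of order $2$ and $4$ no conjecture is needed.

\begin{theorem}\label{small}
If $n\le2$ and $B=I$, then the conclusion of Theorem \ref{main} holds unconditionally with $\alpha=1$.
\end{theorem}

\begin{corollary}\label{float}
Let $\beta=n/(n+1)$. If $n\le 2$, or if $\theta=0$ is admissible, $\beta$ may instead be any number less than $1$. Let $\eta>0$. For almost every $A\in\PP$ and all sufficiently large $t$, the following hold.
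\begin{enumerate}
\item[(a)] Some symplectic $M$ with entries in $\F_t$ satisfies $\normtwo{A-MM^T}\le u^\beta\normtwo A$.
\item[(b)] Some $\tilde A\in\PP$ with entries in $\F_t$ satisfies $\normtwo{A-\tilde A}\le u^{\beta/2}\normtwo A$, and none satisfies $\normtwo{A-\tilde A}\le u^{1/2+\eta}\normtwo A$.
\item[(c)] Every symplectic $L$ of the form (\ref{L}) with entries in $\F_t$ satisfies $\normtwo{A-LL^T}\ge c(A)$, where $c(A)>0$ does not depend on $t$.
\end{enumerate}
\end{corollary}

We now compare these results with earlier work. Rounding a product of shears, a device used for exactly symplectic integration by Earn and Tremaine \cite{Earn}, gives the exponent $1/2$ in (a); see Remark \ref{shears}. Rates such as (\ref{mainbound}) are the subject of the theory of Diophantine exponents of Ghosh, Gorodnik and Nevo \cite{GGN}. Their spectral gap argument, with the bounds of Clozel, Oh and Ullmo \cite{COU}, gives $\alpha=2/(n+1)$ for $n\ge2$. This tends to $0$ as $n$ grows, whereas our exponent tends to the optimal value $1$.

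The closest work is that of Jana and Kamber \cite{JK} on $\mathrm{SL}_n(\Z[1/p])$ acting on $\mathrm{SL}_n(\R)/\mathrm{SO}_n$. For \emph{almost every} base point they reach the optimal exponent up to a factor $1+O(1/n)$, and exactly under a density hypothesis. They conjecture optimality for every base point, and prove it under the Ramanujan conjecture for $n\le 3$ only. A result for almost every base point says nothing about $B=I$. Theorem \ref{main} proves the symplectic analogue of their conjecture in every rank under the Ramanujan conjecture, and nearly proves it unconditionally.

From \cite{JK} and \cite{SX} we take the principle that large Hecke eigenvalues are harmless if they are rare. At a fixed base point it is not enough to count the exceptional eigenfunctions, since they may be large at that point. We show instead that a large eigenvalue at the prime $2$ forces the frequency of the eigenfunction onto walls of the Weyl chamber. The classical local bound \cite{DKV,Sarnak} then controls the total contribution of these eigenfunctions at any point. For $\MM(q)$ and $\theta=0$, this saving is just large enough.

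Section \ref{theory} collects properties of $\MM(q)$ and proves the lower bounds. Section \ref{analysis} proves Theorem \ref{main}. Section \ref{lowdim} proves Theorem \ref{small} and Corollary \ref{float}, and Section \ref{concl} states what remains open.

Throughout, $q=2^k$ with $k\ge1$. We write $x\ll y$ for $x=O(y)$, and $x\asymp y$ if also $y\ll x$. Implied constants may depend on $n$, $B$ and $\eta$. The letter $C$ denotes constants that depend only on $n$.

\section{Theoretical properties of exactly symplectic factors}\label{theory}

Let $\Gamma=\Sp_{2n}(\Z)$ and $Y=\Gamma\backslash\PP$. The space $Y$ has finite volume, and $E_q(\cdot,B)$ is a function on $Y$. A ball of radius $\varepsilon\le1$ in $\PP$ has volume $v(\varepsilon)\asymp\varepsilon^D$.

Put $G_2=\Sp_{2n}(\Q_2)$ and $K=\Sp_{2n}(\Z_2)$, with $\vol K=1$. Let $\rho=(n,n-1,\dots,1)$ be half the sum of the $n^2$ positive roots $e_i\pm e_j$ $(i<j)$ and $2e_i$. The Weyl group $\WW$ consists of the signed permutations. The group $G_2$ is the disjoint union of the sets
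\[
Ka_\lambda K,\qquad a_\lambda=\diag(2^{-\lambda_1},\dots,2^{-\lambda_n},2^{\lambda_1},\dots,2^{\lambda_n}),
\]
over integers $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $\mathcal B_q$ be the union of those with $\lambda_1\le k$. Since $G_2=K\,\Sp_{2n}(\Z[1/2])$, we may identify $\Gamma\backslash\MM(q)$ with $K\backslash\mathcal B_q$. We denote the size of this set by $N(q)$.

For $s\in\mathbb C^n$, let $\varphi_s$ be the spherical function of $G_2$ whose Satake parameter has eigenvalues $1,2^{\pm s_1},\dots,2^{\pm s_n}$. Let $\Xi=\varphi_0$.

\begin{lemma}[{\cite{Macdonald}}]\label{mac}
We have $\vol(Ka_\lambda K)\asymp2^{2\langle\rho,\lambda\rangle}$. If $\sigma$ lists the numbers $|\re s_j|$ in decreasing order, then
\[
|\varphi_s(a_\lambda)|\ll(1+\lambda_1)^C\,2^{\langle\sigma-\rho,\lambda\rangle}.
\]
\end{lemma}

The set $\MM(q)$ is closed under inversion. Hence the Hecke operator
\[
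(T_qf)(A)=\frac1{N(q)}\sum_{M\in\Gamma\backslash\MM(q)}f(M\cdot A)
\]
is self-adjoint on $L^2(Y)$. Its eigenvalue $\hat T_q(s)$ on an eigenfunction with parameter $s$ is the average of $\varphi_s$ over $\mathcal B_q$. Summing Lemma \ref{mac} over $\lambda_1\le k$ gives
\begin{equation}\label{hecke}
N(q)\asymp q^D,\qquad |\hat T_q(s)|^2\ll k^C\,q^{-D+2\|\re s\|_1}.
\end{equation}

\begin{lemma}[{\cite[Theorem 1.1]{COU}}]\label{gap}
There is $c_0>0$ such that the norm of $T_q$ on the functions in $L^2(Y)$ of mean zero is $O(q^{-c_0})$.
\end{lemma}

The bound in \cite{COU} is stated for a single double coset. Lemma \ref{gap} is its average over $\mathcal B_q$.

How many matrices in $\MM(q)$ are themselves positive definite?

\begin{lemma}\label{countP}
The set $\PP\cap\MM(q)$ consists of $O(q^{D/2})$ orbits of $\Gamma$.
\end{lemma}

\begin{proof}
Let $\tilde A\in\PP\cap\MM(q)$ and $Z=\tilde AJ$. Then $Z\in\MM(q)$ and $Z^2=-I$. So $Z$ acts as an involution on the Bruhat--Tits building of $G_2$, and it fixes the midpoint of $o$ and $Zo$, where $o$ is the vertex fixed by $K$.

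Write $Z=k_1a_\lambda k_2$ with $k_1,k_2\in K$ and $\lambda_1\le k$. The midpoint lies within a bounded distance of $go$, where $g=k_1a_{\lfloor\lambda/2\rfloor}$. Choose $M\in\Sp_{2n}(\Z[1/2])\cap gK$. Then $M\in\MM(2^{\lfloor k/2\rfloor})$, and
\[
M^{-1}ZM=(M^{-1}\cdot\tilde A)J
\]
moves $o$ by a bounded distance. Hence $\tilde A=M\cdot A_0$ with $A_0\in\PP\cap\MM(q_0)$, where $q_0$ depends only on $n$.

Every such $A_0$ satisfies $x^TA_0x\ge1/q_0$ for nonzero $x\in\Z^{2n}$. By Mahler's criterion, these matrices are $\Gamma$-equivalent to points of a fixed compact subset of $\PP$. As their denominators are bounded, they form finitely many $\Gamma$-orbits. The number of orbits in $\PP\cap\MM(q)$ is therefore $O(N(2^{\lfloor k/2\rfloor}))=O(q^{D/2})$.
\end{proof}

\begin{lemma}\label{lower}
Let $B\in\PP$. For almost every $A\in\PP$, every $\eta>0$ and all sufficiently large $q$,
\[
E_q(A,B)\ge q^{-1-\eta},\qquad \delta\big(A,\PP\cap\MM(q)\big)\ge q^{-1/2-\eta}.
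\]
\end{lemma}

\begin{proof}
The images of $\MM(q)\cdot B$ and $\PP\cap\MM(q)$ in $Y$ have $O(q^D)$ and $O(q^{D/2})$ points, respectively. So each inequality fails on a subset of $Y$ of volume $O(q^{-\eta D})$. These volumes are summable over $q=2^k$. We apply the Borel--Cantelli lemma for each rational $\eta>0$.
\end{proof}

\begin{remark}\label{shears}
The exponent $1/2$ is elementary and holds for every $A\in\PP$. Partition $A$ conformally with $J$. Let $\gamma$ be a power of $2$ such that $A_{11}-\gamma^2I$ is positive definite, and put
\[
X_1=(A_{11}-\gamma^2I)^{1/2},\qquad X_2=A_{11}^{-1}(A_{12}-X_1/\gamma),
\]
\[
M=\begin{pmatrix}I&0\\X_2&I\end{pmatrix}\begin{pmatrix}\gamma I&X_1\\0&\gamma^{-1}I\end{pmatrix}.
\]
Both $X_1$ and $X_2$ are symmetric, so $M$ is symplectic. The matrices $MM^T$ and $A$ lie in $\PP$ and have the same first block row, so they are equal. Rounding $X_1$ and $X_2$ symmetrically to multiples of $1/q$ gives, for large $q$, a factor in $\MM(q^2)$ with error $O_A(1/q)$. Half of the digits are spent on storing the product $X_2X_1$ exactly.
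\end{remark}

\section{Factorization error analysis}\label{analysis}

First we recall the harmonic analysis on $\PP$ from \cite[Chapter IV]{Helgason}. Joint eigenfunctions of the invariant differential operators have a parameter $\nu\in\mathbb C^n/\WW$. We normalize it so that constants have $\nu=\rho$ and the spectrum of $L^2(\PP)$ is $i\R^n$. A smooth invariant kernel $h(A,B)$ of bounded range acts on such an eigenfunction by a scalar $\hat h(\nu)$. Put
\[
\Delta(\xi)=\prod_{i<j}(1+|\xi_i-\xi_j|)(1+|\xi_i+\xi_j|)\prod_i(1+|\xi_i|),\qquad\xi\in\R^n .
\]

\begin{lemma}[{\cite[Chapter IV, Theorems 7.1 and 7.5]{Helgason}}]\label{PW}
Let $g$ be a smooth $\WW$-invariant function on $\R^n$ supported in $\|x\|_2\le r$, and let $\hat g(\nu)=\int g(x)e^{\langle\nu,x\rangle}dx$. Then there is a smooth invariant kernel $h$ with $\hat h=\hat g$ that vanishes for $\delta(A,B)>3r$. It satisfies
\[
\int_\PP|h(A,B)|^2dA\ll\int_{\R^n}|\hat h(i\xi)|^2\Delta(\xi)\,d\xi .
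\]
\end{lemma}

The constant $3$ bounds the factor $2\sqrt2$ in $\delta(\exp\diag(2x,-2x),I)=2\sqrt2\|x\|_2$. From now on we fix $g=g_0*g_0$, where $g_0\ge0$ is smooth and radial, has integral $1$, and is supported in $\|x\|_2\le1/2$. Thus $\hat g(0)=1$ and $\hat g\ge0$ on $i\R^n$.

Fix $B\in\PP$. For a kernel $h$ as above, define the compactly supported function
\[
f_h(A)=\sum_{\gamma\in\Gamma/\{\pm I\}}h(A,\gamma\cdot B)
\]
on $Y$. Its mean value is $\bar f_h=\hat h(\rho)/\vol Y$.

By Langlands' theorem \cite{Langlands1}, the functions of mean zero in $L^2(Y)$ decompose over a family $(\phi_\varpi)$ of cusp forms, residual forms and unitary Eisenstein series, with a positive measure $d\varpi$. Each $\phi_\varpi$ is an eigenfunction of the invariant differential operators and of all Hecke operators. It has a parameter $\nu=\nu_\varpi$ at the real place and a parameter $s=s_\varpi$ at the prime $2$. The parameter $\nu$ belongs to a unitary spherical representation of $\Sp_{2n}(\R)$.

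Put $d\mu_B=|\phi_\varpi(B)|^2d\varpi$. Unfolding and Parseval's identity give
\begin{equation}\label{parseval}
\|T_qf_h-\bar f_h\|^2_{L^2(Y)}=\int|\hat T_q(s)|^2\,|\hat h(\nu)|^2\,d\mu_B .
\end{equation}
The same identity holds with $T_q$ and $\hat T_q$ omitted. We split the integral according to the coincidences among the coordinates of $\im\nu$.

\begin{definition}
A parameter $\nu$ has \emph{type} $\mathbf m=(m;k_1,\dots,k_\ell)$ if exactly $m$ of the numbers $|\im\nu_j|$ vanish and the distinct nonzero ones have multiplicities $k_1,\dots,k_\ell$. We put
\[
d(\mathbf m)=m(m+1)+\sum_{i=1}^\ell\Big(\frac{k_i(k_i+1)}2-1\Big).
\]
We denote by $\rho_{\mathbf m}\in\R^n$ the concatenation of $(m,m-1,\dots,1)$ and the vectors $\big(\frac{k_i-1}2,\frac{k_i-3}2,\dots,-\frac{k_i-1}2\big)$.
\end{definition}

\begin{lemma}\label{hull}
If the parameter $\nu$ of a unitary spherical representation of $\Sp_{2n}(\R)$ has type $\mathbf m$, then $\re\nu$ lies in the convex hull of $\WW\rho_{\mathbf m}$. In particular, $\|\re\nu\|_2\le C$.
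\end{lemma}

\begin{proof}
The centralizer of $\im\nu$ is the Levi subgroup $\Sp_{2m}(\R)\times\prod_i\GL_{k_i}(\R)$. Half the sum of its positive roots is $\rho_{\mathbf m}$, up to $\WW$.

We use the reduction to real infinitesimal character \cite[Theorem 16.10]{Knapp}. It says that our representation is unitarily induced from this Levi subgroup, from the twist by $e^{i\im\nu}$ of an irreducible unitary representation with real infinitesimal character. The latter is spherical by Frobenius reciprocity, and its parameter is $\re\nu$ up to $\WW$.

Its spherical function is a matrix coefficient of a unitary representation, so it is bounded. By the Helgason--Johnson theorem \cite[Chapter IV, Theorem 8.1]{Helgason}, the real part of the parameter of a bounded spherical function lies in the convex hull of the Weyl group orbit of half the sum of the positive roots. We apply this to the Levi subgroup.
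\end{proof}

The next lemma says that degenerate types have little mass at any given point. Its first step is the local bound of \cite{DKV,Sarnak}, which we prove for completeness.

\begin{lemma}\label{mass}
For every type $\mathbf m$ and every $R\ge1$,
\[
\mu_B\{\varpi:\ \nu\text{ has type }\mathbf m,\ \|\im\nu\|_2\le R\}\ll R^{D-d(\mathbf m)} .
\]
Moreover, $D-d(\mathbf m)\ge1$ unless $m=n$.
\end{lemma}

\begin{proof}
Let $\xi\in\R^n$ and let $r>0$ be a small constant. By Lemma \ref{PW} there is a kernel $h$, vanishing for $\delta>3r$, with
\[
\hat h(\nu)=\sum_{w\in\WW}\hat g\big(r(w\nu-i\xi)\big).
\]
At $\nu=i\xi$ all terms are nonnegative and one of them equals $1$. Replacing $i\xi$ by $i\xi+z$, with $z\in\mathbb C^n$, changes each term by at most $e^{r\|z\|_2}-1$. By Lemma \ref{hull} we can therefore choose $r$, depending only on $n$, so that $|\hat h(\nu)|\ge1/2$ for every unitary parameter with $\|\im\nu-\xi\|_2\le1$.

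The number of nonzero terms in $f_h(A)$ is at most the number of $\gamma\in\Gamma$ with $\delta(\gamma\cdot B,B)\le6r$, which is $O(1)$. The function $\Delta$ is $\WW$-invariant and satisfies $\Delta(\xi+y)\le\Delta(\xi)\Delta(y)$. So the Cauchy--Schwarz inequality, Lemma \ref{PW} and the rapid decay of $\hat g$ give
\[
\|f_h\|^2_{L^2(Y)}\ll\int_\PP|h(A,B)|^2dA\ll\Delta(\xi).
\]
By Parseval's identity,
\begin{equation}\label{local}
\mu_B\{\varpi:\ \|w\im\nu-\xi\|_2\le1\text{ for some }w\in\WW\}\ll\Delta(\xi).
\end{equation}

Up to $\WW$, the vectors $\im\nu$ of type $\mathbf m$ lie in a subspace of dimension $\ell$, on which $m^2+\sum_ik_i(k_i-1)/2$ positive roots vanish. We cover the ball of radius $R$ in this subspace by $O(R^\ell)$ unit balls centered in it, and apply (\ref{local}) to each. The resulting exponent of $R$ is
\[
\ell+n^2-m^2-\sum_i\frac{k_i(k_i-1)}2 .
\]
Since $n=m+\sum_ik_i$, this equals $D-d(\mathbf m)$. It is at least $\ell$, and $\ell\ge1$ unless $m=n$.
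\end{proof}

The type is defined at the real place, while (\ref{hecke}) involves the parameter at $2$. The following theorem connects the two.

\begin{theorem}[Cai, Friedberg and Kaplan \cite{CFK}; Arthur \cite{Arthur}]\label{lift}
Let $\pi$ be a cuspidal automorphic representation of $\Sp_{2n}$ over $\Q$. There is an automorphic representation of $\GL_{2n+1}$ whose infinitesimal character, and whose Satake parameters at the primes where $\pi$ is unramified, are the images of those of $\pi$ under the standard embedding $\mathrm{SO}_{2n+1}(\mathbb C)\subset\GL_{2n+1}(\mathbb C)$.
\end{theorem}

We need only the case where $\pi$ is unramified at every prime, for which see also \cite[Section 6.3]{CL}.

\begin{lemma}\label{link}
Let $\theta$ be admissible and let $\Phi(x)=\max(|x|,\theta)$. The parameters of every $\phi_\varpi$ satisfy
\[
\|\re s\|_1\le\sum_{j=1}^n\Phi(\re\nu_j).
\]
\end{lemma}

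\begin{proof}
Every automorphic representation is a constituent of a representation induced from a cuspidal representation of a Levi subgroup \cite{Langlands2}. We apply this to the everywhere spherical representation attached to $\phi_\varpi$. We lift the symplectic factor of the inducing representation by Theorem \ref{lift}, using the trivial character of $\GL_1$ if there is no such factor. Then we apply \cite{Langlands2} to the lift.

This yields unitary cuspidal representations $\tau_i$ of $\GL_{N_i}$ and real numbers $a_i$, with $\sum_iN_i=2n+1$, such that the local parameters of $\phi_\varpi$ are the unions of those of the $\tau_i|\det|^{a_i}$. Taking real parts, we obtain equalities of multisets
\[
\{0,\pm\re s_j\}=\{a_i+x_{il}\},\qquad\{0,\pm\re\nu_j\}=\{a_i+y_{il}\},\qquad1\le l\le N_i .
\]
Here the $x_{il}$ come from $\tau_i$ at $2$ and the $y_{il}$ from $\tau_i$ at the real place. These numbers have three properties.
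\begin{enumerate}
\item[(i)] We have $|x_{il}|\le\theta$. For each $i$, the multiset $\{x_{il}\}_l$ is symmetric about $0$, because $\tau_i$ is unitary.
\item[(ii)] We have $\sum_ly_{il}=0$, because the central character of $\tau_i$ is unitary.
\item[(iii)] For some pair $(i,l)$ we have $a_i=x_{il}=0$.
\end{enumerate}
To see (iii), note that the Satake parameters of $\phi_\varpi$ are stable under inversion at every prime. By \cite[Theorem 4.4]{JS}, these parameters determine the multiset $\{\tau_i|\det|^{a_i}\}$, which is therefore stable under duality. So the sum of the $N_i$ with $a_i\ne0$ is even. Hence some $i$ has $a_i=0$ and $N_i$ odd, and (iii) follows from (i).

We now use the identity $|a+x|+|a-x|=2\max(|a|,|x|)$. By (i) and (iii),
\[
2\|\re s\|_1=\sum_{i,l}\max(|a_i|,|x_{il}|)\le\sum_iN_i\Phi(a_i)-\theta .
\]
By (ii) and the convexity of $\Phi$,
\[
\sum_iN_i\Phi(a_i)\le\sum_{i,l}\Phi(a_i+y_{il})=\theta+2\sum_j\Phi(\re\nu_j).
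\]
The two inequalities together prove the lemma.
\end{proof}

We can now compare the decay of the Hecke eigenvalue with the mass of its type.

\begin{lemma}\label{balance}
Let $\theta$ be admissible and $\alpha=1-2\theta/(n+1)$. If $\nu_\varpi$ has type $\mathbf m$, then
\[
D-2\|\re s_\varpi\|_1\ge\alpha\,\big(D-d(\mathbf m)\big).
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\sum_j\Phi(x_j)$ is convex and $\WW$-invariant. By Lemmas \ref{link} and \ref{hull}, $\|\re s\|_1$ is at most its value at $\rho_{\mathbf m}$. Since $\theta\le1/2$, this gives
\[
2\|\re s\|_1\le m(m+1)+\sum_i\psi(k_i),\qquad
\psi(j)=\begin{cases}j^2/2,&j\text{ even},\\ (j^2-1)/2+2\theta,&j\text{ odd}.\end{cases}
\]
The difference $\psi(j)-(j(j+1)/2-1)$ equals $1-j/2$ for even $j$, and $(1-j)/2+2\theta$ for odd $j$. So it is $2\theta$ for $j=1$ and is nonpositive for $j\ge2$. If $b$ of the numbers $k_i$ equal $1$, we get
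\begin{equation}\label{excess}
2\|\re s\|_1\le d(\mathbf m)+2\theta b .
\end{equation}

The blocks with $k_i=1$ contribute nothing to $d(\mathbf m)$, and $j\mapsto j(j+1)$ is superadditive. Hence $d(\mathbf m)\le(n-b)(n-b+1)$, and
\[
D-d(\mathbf m)\ge b(2n+1-b)\ge b(n+1).
\]
Substituting this bound for $b$ into (\ref{excess}) completes the proof.
\end{proof}

\begin{theorem}\label{exceptional}
Let $B\in\PP$, let $\alpha$ be as in Lemma \ref{balance}, and let $0<\eta<\alpha$. Then
\[
\vol\{A\in Y:\ E_q(A,B)>3q^{-\alpha+\eta}\}\ll k^Cq^{-\eta}+q^{-2c_0}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=q^{-\alpha+\eta}$. By Lemma \ref{PW} there is a kernel $h$ with $\hat h(\nu)=\hat g(\varepsilon\nu)$ that vanishes for $\delta>3\varepsilon$. Then $T_qf_h(A)=0$ whenever $E_q(A,B)>3\varepsilon$. Since $g$ is an even probability density, $\hat h(\rho)\ge1$, and so $\bar f_h\ge1/\vol Y$. By Chebyshev's inequality it suffices to bound the integral in (\ref{parseval}).

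The real parts of the parameters $\nu$ are bounded, so $|\hat h(\nu)|\ll(1+\varepsilon\|\im\nu\|_2)^{-D}$. Summing Lemma \ref{mass} over dyadic shells gives
\[
\int_{\text{type }\mathbf m}|\hat h(\nu)|^2d\mu_B\ll\varepsilon^{-(D-d(\mathbf m))}.
\]
By (\ref{hecke}) and Lemma \ref{balance}, a type with $m<n$ therefore contributes
\[
\ll k^C\,(q^{\alpha}\varepsilon)^{-(D-d(\mathbf m))}\le k^Cq^{-\eta}
\]
to (\ref{parseval}). The type with $m=n$ has total mass $O(1)$, so by Lemma \ref{gap} it contributes $O(q^{-2c_0})$. There are finitely many types, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is in Lemma \ref{lower}. The volumes in Theorem \ref{exceptional} are summable over $q=2^k$. The Borel--Cantelli lemma, applied for each rational $\eta$, gives the upper bound. The factor $3$ is absorbed by using a smaller $\eta$.
\end{proof}

\begin{remark}
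For $\theta=0$ the proof rests on the inequality $2\|\rho_{\mathbf m}\|_1\le d(\mathbf m)$. This is an equality whenever all $k_i\le2$, so the argument has no slack. The corresponding inequality fails for $\mathrm{SL}_n$, $n\ge3$, with the height used in \cite{JK}. Our method therefore does not settle the conjecture made there.
\end{remark}

\section{Matrices of order $2$ and $4$, and floating-point bounds}\label{lowdim}

For $n\le2$ and $B=I$, a direct count replaces the Ramanujan conjecture. It uses the following result of Venkov and Pall, which underlies Linnik's basic lemma.

\begin{lemma}[{see \cite[Proposition 3.4]{ELMV}}]\label{pall}
The number of pairs $x,y\in\Z^3$ with a given nonsingular Gram matrix is $O\big(f\max(|x|,|y|)^{\eta}\big)$. Here $f^2$ is the largest square dividing $\gcd(|x|^2,2x\cdot y,|y|^2)$.
\end{lemma}

If $4$ divides $|x|^2$, then $x\in2\Z^3$. So we may replace $f$ by its odd part.

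We also use the divisor bound in the following form. A positive definite integral binary form represents an integer $j\ge1$ in $O(j^\eta)$ ways, uniformly in the form. Consequently $j$ is a sum of three squares in $O(j^{1/2+\eta})$ ways. In the next proof $\eta$ is arbitrarily small and may change from line to line.

\begin{lemma}\label{count}
Let $n\le2$ and $\lambda_1\le2k$. The number of $M\in\MM(q^2)\cap Ka_\lambda K$ with $\delta(MM^T,I)\le2/q$ is $O(2^{\langle\rho,\lambda\rangle}q^\eta)$.
\end{lemma}

\begin{proof}
Put $r=2^{\lambda_1}\le q^2$ and $R=4r^2$. Partition $M$ conformally with $J$, and define matrices over $\Z[i]$ by
\[
P=r\big(M_{11}+M_{22}+i(M_{21}-M_{12})\big),\quad
Q=r\big(M_{11}-M_{22}+i(M_{12}+M_{21})\big).
\]
Then $M$ acts on $\mathbb C^n$ by $z\mapsto(Pz+Q\bar z)/(2r)$. Since $M$ is symplectic,
\[
PP^*-QQ^*=P^*P-Q^T\bar Q=RI,\qquad PQ^T=QP^T,\qquad P^*Q=Q^T\bar P .
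\]
It follows that $V=QQ^*$ and $H=PQ^T$ satisfy
\begin{equation}\label{VH}
H=H^T,\qquad HH^*=V(V+RI),\qquad VH=H\bar V .
\end{equation}

The matrix $MM^T$ acts by $z\mapsto z+2(Vz+H\bar z)/R$. Its eigenvalues come in reciprocal pairs, so
\begin{equation}\label{trace}
\tr V=r^2\big(\tr MM^T-2n\big)\ll r^2/q^2\le r .
\end{equation}

Let $n=1$. By (\ref{trace}) there are $O(r)$ choices of $Q$. For each of them, $|P|^2=R+|Q|^2$ has $O(q^\eta)$ solutions. This proves the lemma for $n=1$.

Now let $n=2$ and $r'=2^{\lambda_2}$. We must prove the bound $O(r^2r'q^\eta)$. It suffices to count the matrices $H$. Indeed, $H$ determines the positive semidefinite mat $V$ by (\ref{VH}), hence it determines $MM^T$, hence $M$ up to a dyadic orthogonal matrix of order $4$. There are finitely many such orthogonal matrices. Their entries lie in $\frac12\Z$, because a sum of four squares divisible by $8$ has only even terms.

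Put $a=\tr V\ll r$ and $b=\det V\ll r^2$. The $2\times2$ minors of $rM$ are divisible by $r/r'$, and $Q=(I,\,iI)\,rM\,(I,\,iI)^T$. By the Cauchy--Binet formula,
\begin{equation}\label{div}
(r/r')^2\ \text{ divides }\ |\det Q|^2=b .
\end{equation}

Define $z=x+iy$ with $x,y\in\Z^3$, and $v\in\Z^3$, by
\[
z=\big(h_{11}-h_{22},\ i(h_{11}+h_{22}),\ -2h_{12}\big),\qquad
v=(2\re v_{12},\,-2\im v_{12},\,v_{11}-v_{22}).
\]
The vector $z$ determines $H$. From (\ref{VH}) we obtain $v\cdot z=0$, $|v|^2=a^2-4b$, and
\begin{equation}\label{gram}
|z|^2=2(a^2-2b+Ra),\qquad z\cdot z=-4\det H,\qquad|\det H|^2=b(b+Ra+R^2).
\end{equation}
So, for given $(a,b)$, there are $O(q^\eta)$ possible values of $\det H$, and hence $O(q^\eta)$ possible Gram matrices of $x,y$. Moreover,
\[
|x\times y|^2=(\tr HH^*)^2-4\det HH^* ,
\]
which vanishes exactly when $V$ is a scalar matrix.

\emph{Case 1: $V=cI$.} By (\ref{trace}) and (\ref{div}) there are $O(r')$ values of $c$. If $c=0$, then $H=0$. Otherwise $x$ and $y$ are parallel, so $z=\zeta x_0$ with $\zeta\in\Z[i]$, $x_0\in\Z^3$ and
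\[
|\zeta|^2|x_0|^2=4c(c+R)\ll r^3 .
\]
This equation has $O(r^{3/2}q^\eta)$ solutions. The case contributes $O(r^{3/2}r'q^\eta)$.

\emph{Case 2: $V$ is not scalar.} Fix $(a,b)$ and the Gram matrix of $x,y$. Let $f^2$ be the largest odd square dividing $\gcd(|x|^2,2x\cdot y,|y|^2)$. By Lemma \ref{pall} there are $O(fq^\eta)$ choices of $z$.

There is a second bound. The nonzero vector $v$ has $O(rq^\eta)$ possible values. For each of them, $x$ and $y$ have prescribed lengths and lie in the binary lattice $v^\perp\cap\Z^3$, which leaves $O(q^\eta)$ choices. So the number of vectors $z$ is $O(\min(f,r)q^\eta)$.

Since $f^2$ divides $|z|^2$ and $z\cdot z$, (\ref{gram}) gives
\[
2b\equiv a(a+R),\qquad b(b+Ra+R^2)\equiv0\pmod{f^2}.
\]
Eliminating $b$ shows that $f^2$ divides the positive integer $a(a+R)^2(a+2R)$. So each $a$ admits $O(q^\eta)$ values of $f$. Given $a$ and $f$, the class of $b$ modulo $f^2$ is fixed. As $f$ is odd and $r/r'$ is a power of $2$, (\ref{div}) leaves $O(r'^2/f^2+1)$ values of $b$. Altogether this case contributes
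\[
\ll q^\eta\sum_{a\ll r}\sum_f\Big(\frac{r'^2}{f^2}+1\Big)\min(f,r)\ll q^\eta\, r\,(r'^2+r)\ll q^\eta r^2r' ,
\]
because $1\le r'\le r$. This proves the lemma for $n=2$.
\end{proof}

The passage from this count to a covering statement is standard, see \cite{SX,GK}.

\begin{proof}[Proof of Theorem \ref{small}]
Let $\varepsilon=1/q$. Let $h(A,B)$ equal $1/v(\varepsilon)$ for $\delta(A,B)\le\varepsilon$ and $0$ otherwise, and form $f_h$ with $B=I$.

The operator $T_q^2$ is given by the convolution $N(q)^{-2}\,1_{\mathcal B_q}*1_{\mathcal B_q}$, which is supported in $\mathcal B_{q^2}$. The function $1_{\mathcal B_q}*1_{\mathcal B_q}$ is a matrix coefficient of a $K$-fixed vector in the regular representation of $G_2$. It is therefore at most $N(q)\,\Xi$, by \cite[Theorem 2]{CHH}. Unfolding $\langle T_q^2f_h,f_h\rangle$ gives
\[
\|T_qf_h\|_{L^2(Y)}^2\le\frac1{N(q)\,v(\varepsilon)}\sum_{\substack{M\in\MM(q^2)\\ \delta(MM^T,I)\le2\varepsilon}}\Xi(M).
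\]
Here $N(q)v(\varepsilon)\asymp1$, and there are $O(k^n)$ double cosets. By Lemmas \ref{mac} and \ref{count}, the right side is $O(q^\eta)$ for every $\eta>0$.

Fix $\eta_1\in(0,1)$ and let $q_1=2^{\lceil\eta_1k\rceil}$. Taking $\eta=c_0\eta_1$ and using Lemma \ref{gap}, we get
\[
\|T_{q_1}T_qf_h-1/\vol Y\|^2_{L^2(Y)}\ll q^{-c_0\eta_1}.
\]
The function $T_{q_1}T_qf_h$ vanishes wherever $E_{qq_1}(A,I)>1/q$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost every $A$ satisfies $E_{qq_1}(A,I)\le1/q$ for all large $k$.

Consecutive values of $qq_1$ differ by a factor of at most $4$, and $E_q$ is nonincreasing in $q$. Hence $E_q(A,I)\ll q^{-1/(1+\eta_1)}$ for all large $q$. Letting $\eta_1$ tend to $0$ along a sequence gives the upper bound. The lower bound is in Lemma \ref{lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{float}]
By Theorems \ref{main} and \ref{small} there is $\beta'>\beta$ such that, for almost every $A$ and all large $q$, some $M\in\MM(q)$ satisfies $\delta(A,MM^T)\le q^{-\beta'}$. For large $q$ this implies
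\[
\normtwo{A-MM^T}\le2q^{-\beta'}\normtwo A,\qquad\normtwo M^2\le2\normtwo A .
\]

For (a), take the largest $q$ with $q(2\normtwo A)^{1/2}\le2^t$. Then $M$ has entries in $\F_t$, and $q$ is within a factor depending only on $A$ of $1/u$. Since $\beta'>\beta$, this factor is absorbed for large $t$.

For the first claim of (b), take the largest $q$ with $2q^2\normtwo A\le2^t$, and put $\tilde A=MM^T$. This matrix lies in $\PP\cap\MM(q^2)$ and has entries in $\F_t$.

For the second claim of (b), note that each entry of $A$ is a real analytic function on $\PP$ that does not vanish identically. So almost every $A$ has no zero entry. Every $\tilde A\in\PP$ with entries in $\F_t$ that is close enough to such an $A$ lies in $\MM(q)$, with $q=O_A(1/u)$. Near $A$, the distances $\delta(A,\tilde A)$ and $\normtwo{A-\tilde A}$ are comparable. The claim now follows from Lemma \ref{lower}, applied with $\eta/2$.

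For (c), the numbers $\det L_{11}$ and $\det L_{22}$ are dyadic and their product is $1$. So the leading block of $LL^T$ has a determinant that is an integer power of $4$. The set of matrices in $\PP$ with this property is closed and has volume zero. For $A$ outside it, we let $c(A)$ be the distance from $A$ to this set.
\end{proof}

\section{Conclusions}\label{concl}

The cost of exact symplecticity depends on what is stored. For almost every $A\in\PP$, as the precision grows, a block triangular factor gains no accuracy at all, and the matrix $A$ itself keeps at most half of the digits. A full factor keeps at least the fraction $n/(n+1)$ of the digits. It keeps all but a vanishing fraction if $n\le2$, and for every $n$ under the Ramanujan conjecture.

Several points remain open.
\begin{enumerate}
\item For $n\ge3$ we have not proved the exponent $1$ unconditionally. The only loss is the term $2\theta b$ in (\ref{excess}).
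\item The exponent $1$ is shown to be optimal for factors in $\MM(q)$. We have not excluded a better exponent for floating-point factors that contain very small nonzero entries.
\item The precision from which Corollary \ref{float} applies depends on $A$. For every $A$, rather than almost every $A$, we have only the exponent $1/2$ of Remark \ref{shears}.
\item The factor in Corollary \ref{float}(a) can be found by a finite search, but we know no efficient algorithm for it.
\end{enumerate}

\end{document}
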